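# Limits of RLT-type relaxations for binary codes: exponentially many levels versus the Delsarte bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The *reformulation-linearization technique* (RLT) with semidefinite constraints gives a convergent hierarchy of upper bounds on the size of a binary code of length $n$ and minimum distance $d$. Its first level is the Delsarte bound. We show that, for fixed $d\ge3$ and $n\to\infty$, the first $2^{n/150}$ levels improve this bound by a factor of only $1+o(1)$. For $d=\lceil\delta n\rceil$ with fixed $0<\delta<\frac12$ and large $n$, an improvement by a factor $2^{\varepsilon n}$ requires $2^{cn}$ levels, where $c=c(\delta,\varepsilon)>0$. If $\delta<\frac12-\frac1\pi$, then $c$ may be chosen independently of $\varepsilon$. The same statements hold for the stronger sum-of-squares hierarchy of Parrilo, De Klerk and Pasechnik. They follow from a lower bound for any graph whose first level relaxation has a suitably bounded and weakly correlated solution.

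**Keywords:** reformulation-linearization technique, standard quadratic optimization, copositive programming, Delsarte bound, binary codes.

**AMS subject classification:** 90C22, 90C27, 94B65

## 1 Introduction

The *reformulation-linearization technique* (RLT) of Sherali and Adams [24] strengthens a relaxation by multiplying constraints and replacing monomials by new variables. De Klerk, E.-Nagy, Sotirov and Truetsch [10] added semidefinite constraints to the RLT relaxations of the standard quadratic program, and used symmetry to solve the second level for large instances.

One of their test cases is the Hamming graph $H_{n,d}$, in which distinct words of $\{0,1\}^n$ are adjacent if their distance is less than $d$. Its stability number is the maximum code size $A(n,d)$. Level one gives the Delsarte bound $\vartheta'(H_{n,d})$ [5, 22], and level two is tabulated in [10, Table 1]. Level two is usually better, but only slightly. For $(n,d)=(30,8)$ the bound moves from 114,816 to 114,398, and in all sixteen rows the gain is below $2\sqrt{\vartheta'(H_{n,d})}$. Since the hierarchy converges to $A(n,d)$, it is natural to ask how many levels a substantial gain requires.

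In this paper we show that, for fixed or linearly growing $d$, it requires exponentially many. We work with the bound $\vartheta^{(r)}$ of De Klerk and Pasechnik [11], which is at least as strong as RLT level $r+1$ with semidefinite constraints.

- For fixed $d\ge3$ and all $r\ge0$,
$$0\le\vartheta'(H_{n,d})-\vartheta^{(r)}(H_{n,d})\le (r+2)^{73}\,\vartheta'(H_{n,d})^{1/2+o(1)}\qquad(n\to\infty),$$
where the $o(1)$ term does not depend on $r$ (Theorem 12). As a consequence, proving the optimality of the triply shortened Hamming codes takes $2^{\Theta(n)}$ levels (Corollary 13).

- For $0<\delta<\frac12$ and $\varepsilon>0$ there is a $c>0$ such that, for large $n$,
$$\vartheta^{(r)}(H_{n,\lceil\delta n\rceil})\ge2^{-\varepsilon n}\,\vartheta'(H_{n,\lceil\delta n\rceil})\qquad(r\le2^{cn}).$$
For $\delta<\frac12-\frac1\pi$, one explicit $c$ works for all $\varepsilon$ (Theorem 17).

Lower bounds on the first level were obtained by Samorodnitsky [21] and by Navon and Samorodnitsky [15], and Salmon [19, 20] recently determined its exact exponential rate. Our second result shows that this is also the rate of every subexponential level. We know of no earlier asymptotic lower bound on $\vartheta^{(r)}(H_{n,d})$, even for $r=1$, beyond the size of known codes.

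The results are asymptotic, so they do not cover the parameters in [10, Table 1]. We have not tried to optimize the constants.

### Scope and organization of this paper

Section 2 recalls the relaxations, and Section 3 contains two elementary inequalities. In Section 4 we lift suitable level one solutions to high levels, for an arbitrary graph. This is the main step. Section 5 supplies such solutions for the Hamming graph, first for fixed and then for linearly growing minimum distance.

## 2 RLT bounds for the stability number

Let $G$ be a graph with vertex set $V$, $N=|V|$, and adjacency matrix $A$. We write $e$ for the all-ones vector, $e_i$ for the unit vectors, $J=ee^{\mathsf T}$, and $\Delta$ for the standard simplex in $\mathbb R^V$. Motzkin and Straus [14] showed that
$$\frac1{\alpha(G)}=\min_{x\in\Delta}x^{\mathsf T}(A+I)x .$$

Throughout, $t=r+2$. At RLT level $r+1$, the monomials of degree $t$ are replaced by the entries of a nonnegative, fully symmetric $t$-tensor. The semidefinite constraints of [10] require that fixing any $r$ indices leaves a positive semidefinite matrix. We denote the reciprocal of the resulting optimal value by $\nu^{(r)}(G)$.

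### 2.1 Related semidefinite programming relaxations

Parrilo's cone $\mathcal K^{(r)}_N$ [16] consists of the symmetric matrices $M$ for which $(\sum_ix_i^2)^r\sum_{i,j}M_{ij}x_i^2x_j^2$ is a sum of squares. Equivalently [17], $(e^{\mathsf T}x)^r\,x^{\mathsf T}Mx$ is a sum of polynomials
$$q(x)=x_{v_1}\cdots x_{v_s}P(x)^2,\qquad v\in V^s,\quad P\text{ a form of degree }k,\quad s+2k=t. \tag{1}$$
The bound of De Klerk and Pasechnik is
$$\vartheta^{(r)}(G)=\min\{\lambda\mid\lambda(A+I)-J\in\mathcal K_N^{(r)}\}.$$

The RLT relaxations are identified in [10, Theorems 1 and 2] with the cones of Dong [6] and of Peña, Vera and Zuluaga [17]. This gives
$$\alpha(G)\le\vartheta^{(r)}(G)\le\nu^{(r)}(G)\le\nu^{(0)}(G)=\vartheta'(G). \tag{2}$$
Thus lower bounds on $\vartheta^{(r)}$ also apply to the RLT bounds. Both hierarchies give $\alpha(G)$ after rounding down once $r\ge\alpha(G)^2$, since this already holds without semidefinite constraints [11]. Setting variables to zero in (1) shows that $\vartheta^{(r)}$ does not increase on passing to an induced subgraph.

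Earlier negative results mainly concern exactness. Laurent and Vargas [12] showed that a matrix outside $\mathcal K^{(0)}$, bordered by a zero row and column, lies in no cone $\mathcal K^{(r)}$. Vargas, Vera and Dickinson [25] gave graphs for which $\nu^{(r)}$ needs about $\alpha(G)$ levels to be exact.

Lasserre's hierarchy dominates $\vartheta^{(r)}$ [8]. Our results make no claim about that hierarchy, or about Schrijver's bound [23].

## 3 Background on polynomial inequalities

The first lemma bounds coefficients of a polynomial by its values at small positive arguments.

**Lemma 1.** *Let $t\ge2$, and let $\tau_1,\dots,\tau_w$ be independent and uniform on $[0,1/t]$. Let $Q$ be a real polynomial of degree at most $t/2$ in each of $w$ variables. If $c$ is the coefficient in $Q$ of a monomial with all exponents at most 2, then*
$$c^2\le(t^{17}/8)^w\,\mathbb E\left[\tau_1\cdots\tau_w\,Q(\tau)^2\right].$$

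*Proof.* By treating one variable at a time, we may assume that $w=1$. Let $M$ be the maximum of $|Q|$ on $[0,1/t]$. Markov's inequality [3] gives $|Q'|\le t^3M/2$ and $|Q''|\le t^6M/4$ on this interval, so $|c|\le t^6M/8$. Moreover, $|Q|\ge M/2$ on a subinterval of length $t^{-3}$. Hence
$$\mathbb E[\tau Q^2]\ge t\cdot\frac{M^2}4\cdot\frac{t^{-6}}2=\frac{M^2}{8t^5}\ge\frac{8c^2}{t^{17}}.\qquad■$$

The second lemma shows that a truncated product of nonnegative factors is almost nonnegative. Here $\sigma_j$ is the $j$th elementary symmetric polynomial, and $|y|$ is taken entrywise.

**Lemma 2.** *If $\beta\ge1$ and the entries of a vector $y$ lie in $[-1,\beta]$, then*
$$\sum_{j=0}^L\sigma_j(y)\ge-3\left((2\beta)^L+(L+1)!\right)\sigma_{L+1}(|y|).$$

*Proof.* Let $R$ be the sum of all but the $L$ largest entries of $|y|$. If $R\le1$, then
$$\sum_{j>L}\sigma_j(|y|)\le\sigma_{L+1}(|y|)\prod_i(1+|y_i|)\le3(2\beta)^L\sigma_{L+1}(|y|),$$
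and the claim follows from $\sum_{j\ge0}\sigma_j(y)=\prod_i(1+y_i)\ge0$.

If $R>1$, then $(j+1)\sigma_{j+1}(|y|)\ge R\,\sigma_j(|y|)\ge\sigma_j(|y|)$ for $j\le L$. Thus $\sigma_j(|y|)\le\frac{(L+1)!}{j!}\sigma_{L+1}(|y|)$, and we sum over $j$. ■

## 4 Lifting level one solutions to higher levels

We will lift solutions of the following kind.

**Definition 3.** *Let $\theta,\beta\ge1$ and $p>0$. A symmetric matrix $h\in\mathbb R^{V\times V}$ is $(\theta,\beta,p)$-flat for $G$ if*

*(i) $-1\le h_{ij}\le\beta$ for all $i,j$, and $h_{ij}=-1$ whenever $(A+I)_{ij}=1$;*

*(ii) the eigenvalues of $h$ lie in $[-N/\theta,\ \beta N/\theta]$;*

*(iii) $\sum_jh_{ij}^2\le pN$ for every $i$.*

The matrix $J+h+\frac N\theta I$ is then doubly nonnegative and vanishes on the edges, and it shows that $\vartheta'(G)\ge\theta$. The parameter $p$ measures how correlated two typical vertices are. Conditions (i) and (iii) imply that the point $u=e/N\in\Delta$ satisfies
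$$u^{\mathsf T}(A+I)u\le p. \tag{3}$$

Until Theorem 8 we fix a flat matrix $h$ and an integer $m\ge1$, and we assume that
$$p^m\theta\le1,\qquad\eta:=t^{72}\sqrt p\le1 .$$
We write $a\lesssim b$ if $a\le(2\beta)^Cb$, where $C$ depends only on $m$.

Let $i=(i_1,\dots,i_t)$ be uniformly distributed on $V^t$. A *pattern* $\Gamma$ is the edge set of a simple graph on $\{1,\dots,t\}$. Let $W(\Gamma)$ be the set of its endpoints, let $\operatorname{rk}\Gamma$ be the number of edges in a spanning forest, and put
$$h_\Gamma(i)=\prod_{\{a,b\}\in\Gamma}h_{i_ai_b}.$$
With $L=\binom{4m}2$, define the fully symmetric tensor
$$Z=Z'+Z'',\qquad Z'(i)=\sum_{|\Gamma|\le L}h_\Gamma(i),\qquad Z''(i)=\frac N\theta\sum_{a<b}\mathbf 1_{i_a=i_b}. \tag{4}$$

The tensor $Z'$ is a truncation of $\prod_{a<b}(1+h_{i_ai_b})$. This product is Kirkwood's superposition approximation [9]; see also [1]. Similar tensors and pattern expansions are used in lower bounds for random graphs [7, 13].

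The tensor $Z$ need not be feasible, or even nonnegative. We will repair it by adding the moments of a nonnegative measure on $\Delta$. The measure may put weight on edges, because the Motzkin–Straus program only penalizes them.

**Lemma 4.** *If $|\Gamma|\le3L+1$, then $\mathbb E\,h_\Gamma^2\lesssim p^{\operatorname{rk}\Gamma}$. Moreover,*
$$\sum_{1\le|\Gamma|\le L}\mathbb E|h_\Gamma|\lesssim\eta,\qquad\sum_{2\le|\Gamma|\le L}t^{17|W(\Gamma)|}p^{(\operatorname{rk}\Gamma-1)/2}\lesssim\eta, \tag{5}$$
$$\sum_{L<|\Gamma|\le3L+1}t^{17|W(\Gamma)|}\,\mathbb E|h_\Gamma|\lesssim\frac\eta\theta . \tag{6}$$

*Proof.* Bound the factors outside a spanning forest by $\beta$, and then average over one leaf at a time, using condition (iii). This proves the first claim, and hence $\mathbb E|h_\Gamma|\lesssim p^{\operatorname{rk}\Gamma/2}$.

A pattern of rank $\rho$ has at most $2\rho$ endpoints. There are therefore $\lesssim t^{2\rho}$ such patterns with at most $3L+1$ edges, and it suffices to estimate the contribution of each rank.

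In the first sum this contribution is $\lesssim(t^2\sqrt p)^\rho\le\eta$. In the second sum $\rho\ge2$, and it is $\lesssim t^{36\rho}p^{(\rho-1)/2}\le\eta^{\rho-1}\le\eta$.

A pattern of rank $\rho$ has at most $\binom{\rho+1}2$ edges, so $\rho\ge4m$ in the third sum. The contribution there is
$$\lesssim t^{36\rho}p^{\rho/2}=\eta^{\rho/2}p^{\rho/4}\le\eta\,p^m\le\eta/\theta.\qquad■$$

Let $\mathcal L_Z$ be the linear functional on forms of degree $t$ given by $\mathcal L_Z(x_{i_1}\cdots x_{i_t})=N^{-t}Z(i)$. We need to evaluate it on the polynomials (1).

Fix $s$ and $k$, and split $\{1,\dots,t\}$ into $S=\{1,\dots,s\}$ and two sets $T_1,T_2$ of size $k$. Write
$$P(x)=\sum_{j\in V^k}f(j)\,x_{j_1}\cdots x_{j_k}$$
with $f$ fully symmetric. Let $\mathbb E_v$ denote expectation conditioned on $i_S=v$. For any function $\chi$ on $V^t$, put
$$[\chi]=\mathbb E_v\left[\chi(i)\,f(i_{T_1})\,f(i_{T_2})\right].$$
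Then $N^s\mathcal L_Z(q)=[Z]$.

Let $f_l$ be the function of $l$ arguments obtained by averaging $f$ over the other $k-l$. For $W\subseteq\{1,\dots,t\}$ and $j=1,2$, we abbreviate $f_{W,j}=f_{|W\cap T_j|}(i_{W\cap T_j})$. If $\chi$ depends only on $i_W$, then
$$[\chi]=\mathbb E_v[\chi\,f_{W,1}\,f_{W,2}]. \tag{7}$$

**Definition 5.** *A quantity $\Psi(v,f)$ has cost at most $c$ if there is a finite nonnegative measure $\mu$ on $\Delta$, independent of $v$ and $f$, such that*
$$\int x^{\mathsf T}(A+I)x\,d\mu\le c\qquad\text{and}\qquad\Psi(v,f)+N^s\int q\,d\mu\ge0\quad\forall\,v,f .$$

Costs are subadditive and positively homogeneous. The first integral is at most the total mass of $\mu$.

**Lemma 6.** *Let $\omega\ge0$ and $\chi$ be fixed functions of $i_W$.*

*(a) For $j=1,2$, the quantity $-\mathbb E_v[\omega f_{W,j}^2]$ has cost at most $t^{17|W|}\,\mathbb E\,\omega$.*

*(b) $[\chi]$ has cost at most $t^{17|W|}\,\mathbb E|\chi|$.*

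*(c) The quantities $-f_1(v_a)^2$ (for $a\in S$, $k\ge1$) and $-\frac1N\sum_yf_2(y,y)^2$ (for $k\ge2$) have cost at most $t^{17}$. The quantity $-f_0^2$ has cost at most $p$.*

*Proof.* Let $w=|W|$. Take $y\in V^W$ and $\tau\in[0,1/t]^W$ independent and uniform, and put
$$x(y,\tau)=u+\sum_{a\in W}\tau_ae_{y_a}.$$
On forms $F$ of degree $t$, consider the functional
$$F\mapsto(t^{17}/8)^w\,\mathbb E\left[\omega(y)F(x(y,\tau))\right].$$
By homogeneity, it is integration against a nonnegative measure $\mu$ on $\Delta$. Since $(e^{\mathsf T}x(y,\tau))^t\le(1+w/t)^t\le8^w$, the mass of $\mu$ is at most $t^{17w}\,\mathbb E\,\omega$.

We bound $\int q\,d\mu$ from below by keeping only the event that $y_a=v_a$ for all $a\in W\cap S$. This event has probability $N^{-|W\cap S|}$, and on it
$$N^sx_{v_1}\cdots x_{v_s}\ge\prod_{a\in W\cap S}N\tau_a\ge N^{|W\cap S|}\prod_{a\in W}\tau_a .$$
Fix a monomial in $\tau$ with exponents at most 2, and let $c(y)$ be its coefficient in $P(x(y,\tau))$. Lemma 1 now gives
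$$N^s\int q\,d\mu\ge\mathbb E_v\left[\omega(i_W)\,c(i_W)^2\right]. \tag{8}$$

For the monomial $\prod_{a\in W\cap T_j}\tau_a$, the coefficient $c(i_W)$ is a positive integer multiple of $f_{W,j}$. This proves (a).

Part (b) follows from (a), (7) and $2|f_{W,1}f_{W,2}|\le f_{W,1}^2+f_{W,2}^2$.

For (c), take $\omega=1$ and $W=\{a\}$ in (8), with $a\in S$ and $a\in T_1$ respectively. The coefficients of $\tau$ and $\tau^2$ in $P(u+\tau e_y)$ are $kf_1(y)$ and $\binom k2f_2(y,y)$. For the last claim, use the unit mass at $u$, together with $N^sq(u)=f_0^2$ and (3). ■

The next lemma shows that the repair is cheap in comparison with the target objective value $1/\theta$.

**Lemma 7.** *$[Z]$ has cost $\lesssim\eta/\theta$.*

*Proof.* Call a pair *crossing* if it has one element in $T_1$ and one in $T_2$. We divide the terms in (4) into four groups.

*Patterns without a crossing pair.* Let $\Pi_0$ be the set of pairs in $S$. For $j=1,2$, let $\Pi_j$ be the set of pairs in $S\cup T_j$ that meet $T_j$. Put
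$$Y_j=\sum_{\Gamma\subseteq\Pi_j,\ |\Gamma|\le L}h_\Gamma\qquad(j=0,1,2).$$
This group sums to $Y_0Y_1Y_2$ minus a sum of terms $h_\Gamma$ over distinct patterns with $L<|\Gamma|\le3L$. The subtracted terms have total cost $\lesssim\eta/\theta$, by Lemma 6(b) and (6).

Next, $[Y_0Y_1Y_2]=Y_0(v)\,[Y_1Y_2]$, and
$$[Y_1Y_2]=\left(\mathbb E_v[Y_1f(i_{T_1})]\right)^2\ge0 .$$
If $C_0\lesssim1$ is the constant in Lemma 2, then
$$[Y_0Y_1Y_2]\ge-C_0\sum_{\Gamma_0\subseteq\Pi_0,\ |\Gamma_0|=L+1}\big[\,|h_{\Gamma_0}|\,Y_1Y_2\big].$$
Expanding $Y_1Y_2$ gives terms $[\chi]$ with $|\chi|=C_0|h_\Gamma|$, over distinct patterns with $L<|\Gamma|\le3L+1$. Their total cost is again $\lesssim\eta/\theta$.

*Single crossing pairs.* For a crossing pair $\{a,b\}$, we combine the one-edge pattern with the corresponding term of $Z''$. By condition (ii),
$$\left[h_{i_ai_b}+\tfrac N\theta\mathbf 1_{i_a=i_b}\right]=N^{-2}f_1^{\mathsf T}\left(h+\tfrac N\theta I\right)f_1\ge0 .$$
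This group has cost zero.

*Other patterns with a crossing pair.* Suppose that $2\le|\Gamma|\le L$ and $\{a,b\}\in\Gamma$, with $a\in T_1$ and $b\in T_2$. Let $W=W(\Gamma)$. Split the other edges of $\Gamma$ into the set $\Gamma_2$ of those containing $b$ and the set $\Gamma_1$ of the rest. Their ranks satisfy $\rho_1+\rho_2\ge\operatorname{rk}\Gamma-1$.

The function $h_{\Gamma_1}f_{W,1}$ does not depend on $i_b$, and $h_{\Gamma_2}f_{W,2}$ does not depend on $i_a$. We average in (7) over $i_a$ and $i_b$ first, and use that $h$ has spectral norm at most $\beta N/\theta$. For every $\gamma>0$ this gives
$$\big|[h_\Gamma]\big|\le\frac\beta{2\theta}\left(\gamma\,\mathbb E_v[h_{\Gamma_1}^2f_{W,1}^2]+\gamma^{-1}\,\mathbb E_v[h_{\Gamma_2}^2f_{W,2}^2]\right).$$
Take $\gamma=p^{(\rho_2-\rho_1)/2}$. By Lemmas 4 and 6(a), $[h_\Gamma]$ has cost
$$\lesssim\theta^{-1}t^{17|W|}p^{(\rho_1+\rho_2)/2}\le\theta^{-1}t^{17|W|}p^{(\operatorname{rk}\Gamma-1)/2}.$$
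By (5), the total is $\lesssim\eta/\theta$.

*Terms of $Z''$ for non-crossing pairs.* A pair inside $S$ contributes a nonnegative multiple of $f_0^2$. Any other such pair contributes $f_0\Xi/\theta$, where $\Xi=f_1(v_a)$ for some $a\in S$, or $\Xi=\frac1N\sum_yf_2(y,y)$. We have
$$2f_0\Xi\ge-p^{-1/2}f_0^2-p^{1/2}\,\Xi^2 .$$
By Lemma 6(c) and the Cauchy–Schwarz inequality, each term has cost at most $t^{17}\sqrt p/\theta$. There are fewer than $t^2$ terms, so the total is at most $\eta/\theta$. ■

We can now state the general lower bound.

**Theorem 8.** *For every integer $m\ge1$ there is a constant $C$ with the following property. If $G$ has a $(\theta,\beta,p)$-flat matrix and $p^m\theta\le1$, then*
$$\vartheta^{(r)}(G)\ge\theta\left(1-(2\beta)^C(r+2)^{73}\sqrt p\right)\qquad(r=0,1,\dots).$$

*Proof.* We may assume that $\eta\le1$, since otherwise the right-hand side is negative. Let $\mu$ be the sum of the measures given by Lemma 7 for the at most $t$ possible values of $s$. The functional
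$$\mathcal L(F)=\mathcal L_Z(F)+\int F\,d\mu$$
is nonnegative on every polynomial (1). Therefore
$$\vartheta^{(r)}(G)\ \mathcal L\left((e^{\mathsf T}x)^r\,x^{\mathsf T}(A+I)x\right)\ge\mathcal L\left((e^{\mathsf T}x)^t\right)\ge\mathbb E\,Z'. \tag{9}$$
By (5), $1-\mathbb E\,Z'\lesssim\eta$.

The value of $\mathcal L$ on the left of (9) is
$$\mathbb E\left[Z'(i)(A+I)_{i_1i_2}\right]+\mathbb E\left[Z''(i)(A+I)_{i_1i_2}\right]+\int x^{\mathsf T}(A+I)x\,d\mu .$$
If $(A+I)_{i_1i_2}=1$, then $h_{i_1i_2}=-1$, so patterns that differ only in the edge $\{1,2\}$ cancel in $Z'$. What remains is
$$Z'(i)=-\sum_{\Gamma\ni\{1,2\},\ |\Gamma|=L+1}h_\Gamma(i).$$
Thus the first term is $\lesssim\eta/\theta$, by (6).

In the second term, the pair $\{1,2\}$ contributes $1/\theta$. Every other pair contributes $u^{\mathsf T}(A+I)u/\theta\le p/\theta$. The third term is $\lesssim t\eta/\theta$.

Hence (9) gives $\vartheta^{(r)}(G)\ge\theta(1-\epsilon)/(1+\epsilon)\ge\theta(1-2\epsilon)$ for some $0\le\epsilon\lesssim t\eta=t^{73}\sqrt p$. ■

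The theorem also applies to some strongly regular graphs, the other class of instances considered in [10].

**Example 9.** Let $G$ be the collinearity graph of a generalized quadrangle of order $(q,q)$. It has $N=(q+1)(q^2+1)$ vertices, valency $q^2+q$, and restricted eigenvalues $-1\pm q$. The Hoffman bound gives $\vartheta'(G)\le q^2+1$. The matrix
$$h=Nq^{-3}(J-A-I)-J$$
has eigenvalues $0$ and $\pm N/q^2$, and it is $(q^2,1,2/q)$-flat. Theorem 8 with $m=3$ gives $\vartheta^{(r)}(G)=(1+o(1))q^2$ as $q\to\infty$, uniformly for $r\le q^{1/150}$.

## 5 Results for the Hamming graph

From now on $V=\mathbb F_2^n$ and $N=2^n$. A function $F$ on $V$ is *radial* if $F(x)$ depends only on the weight $w=|x|$, and we then also write $F(w)$. Its Fourier transform $\hat F(\xi)=\sum_xF(x)(-1)^{x\cdot\xi}$ is radial, and
$$\hat F(k)=\sum_wF(w)\mathsf K_w(k),$$
where the $\mathsf K_w$ are the Krawtchouk polynomials. With $a_w=\binom nwF(w)$ and $b_k=\binom nk\hat F(k)/N$, the MacWilliams identity reads
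$$\sum_wa_wz^w=\sum_kb_k(1-z)^k(1+z)^{n-k}. \tag{10}$$

We identify a radial function $h$ with the matrix $(h(x+y))_{x,y}$, whose eigenvalues are the values of $\hat h$. By Parseval's identity, condition (ii) of Definition 3 then implies condition (iii) with
$$p=\beta^2N/\theta^2. \tag{11}$$

The Delsarte bound is the common value of two linear programs over radial functions [5, 22]:
$$\begin{aligned}\vartheta'(H_{n,d})&=\max\{\hat X(0)\mid X(0)=1,\ X(w)=0\ (0<w<d),\ X\ge0,\ \hat X\ge0\}\\&=\min\{N/\hat F(0)\mid F(0)=1,\ F(w)\le0\ (w\ge d),\ \hat F\ge0\}.\end{aligned}$$
For feasible $X$ and $F$, Parseval's identity gives
$$\sum_{|x|\ge d}X(x)|F(x)|+\frac1N\sum_\xi\hat X(\xi)\hat F(\xi)=1. \tag{12}$$

### 5.1 Fixed minimum distance

Let $d=2g+1\ge3$ be fixed. We will show that every optimal $X$ gives a flat matrix. The first step is to construct nearly optimal solutions with slack in their inequalities. We use the scaled variable $\zeta=(n-2k)/\sqrt n$ and the classical Hermite limit of the Krawtchouk polynomials.

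**Lemma 10.** *Let $0<c<1$ and $\theta_c=c\,g!\,N/n^g$. There is a $\gamma>0$ such that, for all large $n$, some feasible $X_c$ satisfies*
$$\hat X_c(0)\ge\theta_c,\qquad X_c(w)\ge\frac{\theta_c}{2N}\quad(w\ge d),\qquad\hat X_c(k)\ge\gamma(1+\zeta^{2g})\quad(0\le k\le n).$$

*Proof.* Let $\mathrm{He}_w$ be the monic Hermite polynomials. Let $\mathcal E$ be the standard Gaussian expectation, and let $\mathcal E_g$ be the $g$-point Gauss quadrature rule for it. The two agree in degree less than $2g$. Applying this to $\mathrm{He}_{2g}-\mathrm{He}_g^2$ gives $\mathcal E_g(\mathrm{He}_{2g})=-g!$.

On polynomials of degree at most $2g$, consider the functionals $Q\mapsto\mathcal E(\Phi Q)$, where $\Phi$ is a polynomial of degree greater than $2g$ that is positive on $\mathbb R$. They form a convex cone. If all of them are nonnegative at $Q$, then $\mathcal E(R^2Q)\ge0$ for every polynomial $R$. This forces $Q\ge0$, because polynomials are dense in $L^2$ of the Gaussian measure weighted by $1+|Q|$.

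By duality, the cone contains every functional that is positive on all nonzero nonnegative polynomials. One such functional is $c\,\mathcal E_g+(1-c)\mathcal E$. The corresponding positive polynomial has the form
$$\Phi=1-\frac{c\,g!}{(2g)!}\mathrm{He}_{2g}+\sum_{w=2g+1}^{l}c_w\mathrm{He}_w,\qquad l=\deg\Phi .$$

Define a radial function by
$$h_c(w)=\begin{cases}-1&w\le2g,\\(N/\theta_c)\,c_w\,w!\,n^{-w/2}&2g<w\le l,\\0&w>l,\end{cases}$$
and put $X_c=\mathbf 1_{\{0\}}+(\theta_c/N)(1+h_c)$. Since $h_c(w)=O(n^{-1/2})$ for $w\ge d$, the bound on $X_c(w)$ holds for large $n$.

By the three-term recurrence, $w!\,n^{-w/2}\mathsf K_w(k)$ is a monic polynomial in $\zeta$ of degree $w$ that converges coefficientwise to $\mathrm{He}_w$. Hence
$$\hat X_c(k)=\theta_c\mathbf 1_{k=0}+\Phi_n(\zeta),$$
where $\Phi_n$ has degree $l$ and converges coefficientwise to $\Phi$. For large $n$ we therefore have $\Phi_n\ge\Phi/2\ge\gamma(1+\zeta^{2g})$ on $\mathbb R$, for some $\gamma>0$. ■

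**Lemma 11.** *There is a sequence $\epsilon_n\to0$ such that every optimal $X$ has $\hat X(k)=0$ whenever $k\ne0$ and $|1-2k/n|\ge\epsilon_n$.*

*Proof.* Let $\theta=\vartheta'(H_{n,d})$, let $F$ be dual optimal, and put $M=\hat F(0)=N/\theta=\sum_wa_w$. The normalized self-convolution of a ball of radius $g$ is dual feasible, so $M\ge\binom ng$. Thus $\theta/\theta_c\le1/c+o(1)$.

Apply (12) to $X_c$ and $F$. The term $\xi=0$ is at least $\theta_c/\theta$, so
$$\sum_{w\ge d}|a_w|\le\frac{2N}{\theta_c}\left(1-\frac{\theta_c}\theta\right)=2M\left(\frac\theta{\theta_c}-1\right).$$
As $c$ may be arbitrarily close to 1, this sum is $o(M)$.

For $c=\frac12$, equation (12) also gives $\frac1N\sum_\xi\hat F(\xi)(1+\zeta^{2g})=O(1)$, with $\zeta$ evaluated at $k=|\xi|$. For $w<2g$ it follows that
$$a_w=\frac1N\sum_\xi\hat F(\xi)\mathsf K_w(|\xi|)=O(n^{w/2})=o(M).$$

Hence $a_{2g}=(1+o(1))M$. Since $|\mathsf K_w(k)|\le\binom nw$, we obtain, uniformly in $k$,
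$$\hat F(k)=\sum_wa_w\frac{\mathsf K_w(k)}{\binom nw}=M\left((1-2k/n)^{2g}+o(1)\right).$$
So $\hat F(k)>0$ when $|1-2k/n|\ge\epsilon_n$, for some sequence $\epsilon_n\to0$. If $X$ is optimal, then (12) forces $\hat X(k)\hat F(k)=0$ for all $k\ne0$. ■

**Theorem 12.** *Fix $d\ge3$. For all $r\ge0$,*
$$0\le\vartheta'(H_{n,d})-\vartheta^{(r)}(H_{n,d})\le(r+2)^{73}\,\vartheta'(H_{n,d})^{1/2+o(1)}\qquad(n\to\infty),$$
*where the $o(1)$ term does not depend on $r$. In particular, $\vartheta^{(r)}(H_{n,d})/\vartheta'(H_{n,d})\to1$ uniformly for $r\le2^{n/150}$.*

*Proof.* First let $d$ be odd. Let $X$ be optimal and put $\theta=\hat X(0)$. By Lemma 10, $N/\theta=O(n^g)$. Define
$$h=\frac N\theta\left(X-\mathbf 1_{\{0\}}\right)-1 .$$
Then $h(w)=-1$ for $w<d$. Also $-1\le h\le N/\theta$, because $0\le X\le X(0)=1$. The eigenvalues are $\hat h(0)=-N/\theta$ and $\hat h(k)=\frac N\theta(\hat X(k)-1)$ for $k\ne0$.

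From $\sum_\xi\hat X(\xi)=N$ we get $\hat X(k)\le N/\binom nk$. Together with Lemma 11, this gives $\hat X(k)\le2^{o(n)}$ for all $k\ne0$. By (11), $h$ is $(\theta,\beta,p)$-flat with $\beta=2^{o(n)}$ and $p=2^{-n+o(n)}$. Since $\theta=2^{n-o(n)}$, Theorem 8 with $m=2$ gives the result.

Now let $d$ be even. The words of even weight induce a copy of $H_{n-1,d-1}$, so $\vartheta^{(r)}(H_{n,d})\ge\vartheta^{(r)}(H_{n-1,d-1})$. If $X$ is feasible for $(n,d)$, then $y\mapsto X(y,0)+X(y,1)$ is feasible for $(n-1,d-1)$ and has the same value. Thus $\vartheta'(H_{n,d})\le\vartheta'(H_{n-1,d-1})$, and the claim follows from the odd case. ■

Best and Brouwer [2] proved that $A(n,3)=2^n/(n+4)$ for $n=2^j-4$, $j\ge3$. After adding a parity bit, the case $j=4$ is the row $(13,4)$ of [10, Table 1].

**Corollary 13.** *Let $n=2^j-4$ be sufficiently large. The least $r$ with $\lfloor\vartheta^{(r)}(H_{n,3})\rfloor=A(n,3)$ lies between $2^{n/150}$ and $2^{2n}$. The same holds for $\nu^{(r)}$.*

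*Proof.* The upper bound was recalled in Section 2.1. By Theorem 12 and (2), the lower bound follows once we check that $\vartheta'(H_{n,3})\ge2^n/(n+2)$. Define $X$ by
$$(n+2)\sum_w\binom nwX(w)z^w=(1+z)^n+(1-z^2)^{n/2}+n(1-z)(1-z^2)^{n/2-1}.$$
Then $X(0)=1$, $X(1)=X(2)=0$ and $\hat X(0)=2^n/(n+2)$. Writing $2(1-z)=(1-z)(1+z)+(1-z)^2$ and using (10) shows that $\hat X\ge0$.

In every positive degree, the coefficient of the last two terms together is bounded in absolute value by that of
$$(1+z^2)^{n/2}+nz(1+z^2)^{n/2-1}+n(\tfrac n2-1)z^2(1+z^2)^{n/2-2}.$$
These are the first three terms in the binomial expansion of $((1+z^2)+2z)^{n/2}=(1+z)^n$. Hence $X\ge0$. ■

### 5.2 Linearly growing minimum distance

For $0<\kappa<1$, let $K$ and $E$ be the complete elliptic integrals of modulus $\kappa$. Let $\kappa'=\sqrt{1-\kappa^2}$ and $K'=K(\kappa')$, and put
$$\delta_+=\frac12-\frac E\pi,\qquad\delta_-=\frac12-\frac{E-\kappa'^2K}{\pi\kappa},\qquad B=\frac14\ln\kappa+\frac{\kappa'^2KK'}{2\pi}.$$
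As $\kappa$ varies, $\delta_+$ covers $(0,\frac12-\frac1\pi)$ and $\delta_-$ covers $(\frac12-\frac1\pi,\frac12)$.

**Theorem 14** (Salmon [20, Theorem 1.1])**.** *For $0<\delta<\frac12$, the limit*
$$R_D(\delta)=\lim_{n\to\infty}\tfrac1n\log_2\vartheta'(H_{n,\lceil\delta n\rceil})$$
*exists. It is given by $R_D(\delta_\pm)=\frac12\pm B/\ln2$ and $R_D(\frac12-\frac1\pi)=\frac12$.*

In particular, $R_D$ is continuous. We will construct flat matrices at every rate below $R_D(\delta)$, by dualizing the mass concentration estimate behind Salmon's lower bound.

The next two lemmas are in substance due to Salmon [20, Sections 3 and 4]. His estimate [20, Lemma 3.1] is stated for positive definite functions. We need it without sign conditions, and so we include a proof.

Let $\Sigma$ be the strip $0\le\operatorname{Re}\psi\le\pi/2$. Write $y=\operatorname{Im}\psi$ and $\ell(\psi)=\frac12\ln\cosh y$. Let $D(\psi)=\sqrt{1-\kappa'^2\sin^2\psi}$, with positive real part inside $\Sigma$ and extended continuously to the boundary. Define
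$$\Lambda(\psi)=\frac2\pi\int_0^\psi\left(KD-\frac{K-E}D\right),\qquad\varphi(\psi)=\frac{\Lambda(\psi)-\sin^2\psi}{2\sin\psi\cos\psi},\qquad U(\psi)=\operatorname{Re}\int_0^\psi\varphi .$$

Here $\Lambda$ is Heuman's lambda function [4], and Legendre's relation says that $\Lambda(\pi/2)=1$. Thus $\varphi$ is continuous on $\Sigma$. Since $D=\kappa'\cos\psi+O(\exp(-|y|))$, we have
$$\Lambda(\psi)=\tfrac2\pi K\kappa'\sin\psi+O(1)\qquad(|y|\to\infty). \tag{13}$$
In particular, $\varphi$ is bounded.

**Lemma 15.**

*(a) For $y\ge0$,*
$$\operatorname{Im}\Lambda(\mathrm iy)\le(1-2\delta_+)\sinh y,\qquad\operatorname{Im}\Lambda(\tfrac\pi2+\mathrm iy)\le(1-2\delta_-)\sinh y .$$

*(b) $U=\ell$ on $\operatorname{Re}\psi=0$, and $U\le\ell+B$ on $\operatorname{Re}\psi=\pi/2$. Moreover, $B>0$.*

*(c) Let $v$ be subharmonic on $\mathbb C$, with $v-\ell$ bounded above. Suppose that $v\le\ell$ on $\operatorname{Re}\psi\in\{0,\pi\}$ and $v\le\ell+B$ on $\operatorname{Re}\psi=\pi/2$. Then $v\le U$ on $\Sigma$.*

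*Proof.* By conjugation symmetry, it suffices to consider $y\ge0$ on the two boundary lines.

*The line $\psi=\mathrm iy$.* Here $\Lambda$ is purely imaginary. Hence $\partial_yU=\frac12\tanh y$ and $U=\ell$. The standard inequalities $EK\ge\pi^2/4\ge\kappa'K^2$ give $\kappa'K\le E$. By the Cauchy–Schwarz inequality,
$$\frac\pi2\Lambda'(\mathrm iy)=\frac{E+\kappa'^2K\sinh^2y}{\sqrt{1+\kappa'^2\sinh^2y}}\le E\,\frac{1+\kappa'\sinh^2y}{\sqrt{1+\kappa'^2\sinh^2y}}\le E\cosh y .$$
Integration gives the first inequality in (a).

*The line $\psi=\frac\pi2+\mathrm iy$.* Define $y_0>0$ by $\kappa'\cosh y_0=1$. On $[0,y_0)$ the function $D$ is positive and decreasing. Thus $\Lambda'$ is real and at most $\Lambda'(\pi/2)=1-2\delta_-$. It follows that $\operatorname{Re}\Lambda=1$ and $\operatorname{Im}\Lambda\le(1-2\delta_-)y$ there.

The substitution $\kappa'\cosh y=\sqrt{1-\kappa^2\sin^2\tau}$ gives
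$$\operatorname{Im}\Lambda(\tfrac\pi2+\mathrm iy_0)=\frac2\pi\int_0^{\pi/2}\frac{E-K(1-\kappa^2\sin^2\tau)}{\sqrt{1-\kappa^2\sin^2\tau}}\,d\tau=0 .$$
For $y>y_0$ we have $D=-\mathrm i|D|$, so $\partial_y\Lambda=\frac2\pi\left(K|D|+(K-E)/|D|\right)>0$. Hence $\Lambda$ is real and at least 1 for $y\ge y_0$. This completes (a).

On this line,
$$\partial_y(U-\ell)=-\frac{\operatorname{Re}\Lambda-1}{\sinh2y},\qquad\operatorname{Re}\varphi=-\frac{\operatorname{Im}\Lambda}{\sinh2y}.$$
So $U-\ell\le U(\pi/2)$, with equality for $|y|\le y_0$. The normal derivative $\operatorname{Re}\varphi$ of $U$ vanishes for $|y|>y_0$.

*The constant.* Differentiation gives
$$\partial_\kappa\Lambda=\frac{2(E-K)\sin\psi\cos\psi}{\pi\kappa D},\qquad\text{and hence}\qquad\partial_\kappa U(\pi/2)=\frac{(E-K)K'}{\pi\kappa}.$$
By Legendre's relation, $B$ has the same derivative. Integration by parts gives $U(\pi/2)=-\frac12\int_0^{\pi/2}\Lambda'(\psi)\ln\tan\psi\,d\psi$. As $\kappa\to1$, $\Lambda'$ tends uniformly to $2/\pi$ on $[0,\pi/2]$, so $U(\pi/2)\to0$. Also $B\to0$. Thus $U(\pi/2)=B$, and $B>0$ because its derivative is negative. This proves (b).

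*The majorization.* Extend $U$ by reflection in the line $\operatorname{Re}\psi=\pi/2$. The extension is continuous, and it is harmonic on the strip $0<\operatorname{Re}\psi<\pi$ with the segment $\frac\pi2+\mathrm i[-y_0,y_0]$ removed. We have $v\le U$ at every finite boundary point of this domain. Moreover, $U-\ell$ is bounded because $\varphi$ is, so $v-U$ is bounded above. The extended maximum principle [18] gives (c). ■

**Lemma 16.** *Let $0<\delta<\frac12$ and $0<R<R_D(\delta)$. There is a $c_1>0$ such that, for all large $n$, every radial function $F$ satisfies*
$$\sum_{|x|<\delta n}|F(x)|\le2^{-c_1n}\left(\sum_x|F(x)|+2^{-Rn}\sum_\xi|\hat F(\xi)|\right).$$

*Proof.* Increasing $R$ only strengthens the inequality. By continuity, it therefore suffices to prove it for $R=R_D(\delta_0)$, where $\delta_0>\delta$ is one of $\delta_\pm$ for some $\kappa$. Scale $F$ so that the expression in parentheses equals $2^{(1-R)n}$. Then
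$$\sum_w|a_w|\le2^{(1-R)n},\qquad\sum_k|b_k|\le1 .$$

Let $a(z)$ be the polynomial (10). The function $\cos^n(\psi/2)\,a(\tan(\psi/2))$ is entire, so
$$v(\psi)=\frac1n\ln\left|\cos^n(\psi/2)\,a(\tan(\psi/2))\right|$$
is subharmonic, and $v-\ell$ is bounded above.

On $\operatorname{Re}\psi\in\pi\mathbb Z$ we have $|\cos\frac\psi2\pm\sin\frac\psi2|^2=\cosh y$, so the right side of (10) gives $v\le\ell$. On $\operatorname{Re}\psi\in\frac\pi2+\pi\mathbb Z$ we have $|\cos\frac\psi2|^2=|\sin\frac\psi2|^2=\frac12\cosh y$, so the left side gives $v\le\ell+(\frac12-R)\ln2$.

Thus Lemma 15(c) applies to $v(\psi)$ if $\delta_0=\delta_-$, and to $v(\frac\pi2-\psi)+B$ if $\delta_0=\delta_+$. The map $z=\tan(\psi/2)$ sends $\Sigma$ onto the closed right half of the unit disk, without $\pm\mathrm i$. On this half-disk we obtain $\frac1n\ln|a(z)|\le V_\pm(z)$, where
$$V_-=U(\psi)-\ln|\cos\tfrac\psi2|,\qquad V_+=U(\tfrac\pi2-\psi)-B-\ln|\cos\tfrac\psi2| .$$
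By Lemma 15(b), $V_\pm\le(1-R)\ln2$ on $|z|=1$.

Since $z\frac d{dz}=\sin\psi\frac d{d\psi}$, the radial derivatives are
$$\frac{\partial V_-}{\partial\ln|z|}=\frac12-\operatorname{Re}\frac{1-\Lambda(\psi)}{2\cos\psi},\qquad\frac{\partial V_+}{\partial\ln|z|}=\frac12-\operatorname{Re}\frac{\Lambda(\frac\pi2-\psi)}{2\cos\psi}.$$
By (13), they extend continuously to the whole closed half-disk. On $|z|=1$ we have $\cos\psi=-\mathrm i\sinh y$, so Lemma 15(a) shows that they are at least $\delta_-$ and $\delta_+$, respectively.

Fix $\delta_1\in(\delta,\delta_0)$. By uniform continuity there is a $\sigma>0$, independent of $n$ and $F$, such that
$$|a(z)|\le2^{(1-R)n}\exp(-\sigma\delta_1n)\qquad\text{for }|z|=\exp(-\sigma),\ \operatorname{Re}z\ge0 .$$
The polynomial $a(-z)$ satisfies the same two norm bounds, so this holds on the whole circle. Cauchy's estimate gives $|a_w|\le2^{(1-R)n}\exp(\sigma(w-\delta_1n))$. Summing over $w<\delta n$ proves the lemma. ■

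Combining this estimate with Theorem 8 gives our last result.

**Theorem 17.** *Fix $0<\delta<\frac12$, and let $d=\lceil\delta n\rceil$.*

*(i) For every $\varepsilon>0$ there is a $c>0$ such that, for all sufficiently large $n$,*
$$\vartheta^{(r)}(H_{n,d})\ge2^{-\varepsilon n}\,\vartheta'(H_{n,d})\qquad(0\le r\le2^{cn}).$$
*In particular, $\frac1n\log_2\vartheta^{(r_n)}(H_{n,d})\to R_D(\delta)$ whenever $r_n\le2^{o(n)}$.*

*(ii) If $\delta<\frac12-\frac1\pi$, then one may take $c=(R_D(\delta)-\frac12)/80>0$ for every $\varepsilon$. The limit in (i) then holds whenever $r_n\le2^{cn}$.*

*Both statements also hold for the RLT bounds $\nu^{(r)}$.*

*Proof.* Choose $R>0$ with $R_D(\delta)-\varepsilon/2<R<R_D(\delta)$, and put $\theta=2^{Rn}$. In Lemma 16, move the terms $|F(x)|$ with $|x|<d$ to the left. For large $n$, every radial $F$ then satisfies
$$\Big|\sum_{|x|<d}F(x)\Big|\le\gamma_n\left(\sum_{|x|\ge d}|F(x)|+\frac1\theta\sum_\xi|\hat F(\xi)|\right),\qquad\gamma_n=2^{1-c_1n}\le1 .$$
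By the Hahn–Banach theorem, there are radial functions $h_1$ and $h_2$, with $|h_1|\le\gamma_n$ and $|h_2|\le\gamma_n/\theta$, such that
$$-\sum_{|x|<d}F(x)+\sum_{|x|\ge d}h_1(x)F(x)=\sum_\xi h_2(\xi)\hat F(\xi)$$
for all radial $F$.

Let $h(x)=-1$ for $|x|<d$, and $h(x)=h_1(x)$ otherwise. Parseval's identity gives $\hat h=Nh_2$, so $|\hat h|\le N/\theta$. By Hoeffding's inequality,
$$\frac1N\sum_xh(x)^2\le\exp\left(-2(\tfrac12-\delta)^2n\right)+\gamma_n^2\le2^{-c_2n}$$
for some $c_2>0$ and all large $n$. Thus $h$ is $(\theta,1,2^{-c_2n})$-flat.

Apply Theorem 8 with $m=\lceil1/c_2\rceil$. If $146c<c_2$, then $\vartheta^{(r)}(H_{n,d})\ge(1-o(1))2^{Rn}$ uniformly for $r\le2^{cn}$. Together with Theorem 14, this proves (i).

If $\delta<\frac12-\frac1\pi$, then $R_D(\delta)>\frac12$, because $B>0$. We may therefore take $R>\frac12$, and (11) allows the choice $c_2=2R-1$. For $c=(R_D(\delta)-\frac12)/80$, the condition $146c<2R-1$ holds for all $R$ close enough to $R_D(\delta)$. This proves (ii).

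The final statement follows from (2). ■
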